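# Sharp Contraction Bounds for Stochastic Operators with Bootstrapping: Independent and Markovian Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal-difference (TD) learning and related schemes update a variable against a copy of itself that is refreshed every $K$ steps. Van der Werf, Rozada and Marques bounded the error of such schemes for independent samples, and left sharper bounds and Markovian samples open. We address both questions. For independent samples, we find the exact worst-case error at every iteration, and hence the optimal stability condition, rate and error floor. For dependent samples, including uniformly ergodic Markov chains with any initial state, we prove a finite-time bound for nonlinear operators and every $K$. It needs no projection and no step-size structure, and its stability threshold and floor are optimal to first order, constants included. The worst-case threshold and floor do not depend on $K$ for independent samples, but they can improve with $K$ for Markovian ones. In particular, if the sampled update may be discontinuous in the target, the worst-case floor at step size $\alpha$ is $\Theta(\sqrt\alpha+1/K)$.

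**Index Terms:** Reinforcement learning, target networks, Markovian noise, stochastic contraction, worst-case analysis

## 1. Introduction

Temporal-difference (TD) learning is the standard way to estimate value functions in reinforcement learning [2]. Each step moves the estimate toward a target computed from the estimate itself. In practice the target uses a second copy of the parameters, the *target network*, which is refreshed every $K$ steps [3]. When the samples come from one trajectory, they are correlated with each other and with both copies.

For $K=1$, finite-time theory under Markovian sampling is well developed [4]–[9]. For $K>1$, the available results treat noiseless updates [10], independent samples [11], or particular Q-learning algorithms [12]–[15]. Van der Werf, Rozada and Marques [1] gave a general analysis in which the update is a contractive stochastic operator whose noise may grow with the iterates. Their theorem is a sufficient condition for i.i.d. samples, and they name Markovian noise and sharper arguments as the next steps. Section 2.3 compares these works with our results.

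We work in the operator framework of [1] and make three contributions.

**C1)** The exact worst-case error for independent samples, which improves the condition, rate and floor of [1, Thm. 1] to their optimal values (Theorem 1).

**C2)** A finite-time bound for dependent samples and every $K$, which also covers sampled updates that are discontinuous in the target (Theorem 2).

**C3)** Matching lower bounds for Markovian samples, which quantify how much a frozen target protects against correlation (Theorem 3).

## 2. Sharp convergence results via operator theory

This section sets up the scheme, specializes it to TD learning, and proves the two convergence results.

**Notation and scheme.** We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. Steps are indexed by $n=tK+k$ with $0\le k<K$, and $\bar n=tK$ is the time of the last refresh. The target is $\theta_t=w_{tK}$, and the scheme is

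$$w_{n+1}=\hat T_{w_{\bar n}}(w_n;\xi_n),\qquad w_0=\theta_0\in L^2. \tag{1}$$

The map $\hat T$ is measurable, and the samples $\xi_n$ lie in a standard Borel space with a reference law $\mu$. For $z=(\theta,w)$, the population operator and the sampling error are

$$T(z)=T_\theta(w)=\int\hat T_\theta(w;\xi)\,\mu(d\xi),\qquad \varepsilon(z,\xi)=\hat T_\theta(w;\xi)-T(z).$$

Thus $w_{n+1}=T(z_n)+\eta_n$, where $z_n=(w_{\bar n},w_n)$ and $\eta_n=\varepsilon(z_n,\xi_n)$.

The history is a filtration $(\mathcal H_n)$ such that $\mathcal H_n$ determines $\theta_0,\xi_0,\dots,\xi_{n-1}$. For $j\le n$, let $\mu_{n|j}$ be the conditional law of $\xi_n$ given $\mathcal H_j$, and define the conditional bias

$$\bar\varepsilon_{n,j}(z)=\int\varepsilon(z,\xi)\,\mu_{n|j}(d\xi).$$

**Assumptions.** All constants are nonnegative. Inequalities involving conditional laws hold almost surely, for all arguments simultaneously.

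**Assumption 1 (Population operator).** There are $q,L$ with $p:=q+L<1$ such that
$$\|T_\theta(w)-T_{\theta'}(w')\|\le q\|w-w'\|+L\|\theta-\theta'\|.$$

The contraction $\theta\mapsto T_\theta(\theta)$ then has a unique fixed point $\theta^\star$. We set $\Delta=1-p^2$ and $d_n=\|w_n-\theta^\star\|_{L^2}$.

**Assumption 2 (Affine noise envelope).** For every $n$,
$$\Big(\int\|\varepsilon(z,\xi)\|^2\mu_{n|n}(d\xi)\Big)^{1/2}\le\sigma(z):=\kappa_0+\kappa_w\|w-\theta^\star\|+\kappa_\theta\|\theta-\theta^\star\|.$$

We set $\kappa=\kappa_w+\kappa_\theta$. By induction, every $d_n$ is finite. The hypotheses of [1, Thm. 1] imply Assumptions 1 and 2, with our $\kappa_0$ equal to the constant called $\kappa_0'$ there. They also give $\bar\varepsilon_{n,j}=0$, which we relax as follows.

**Assumption 3 (Fading memory).** There are a nonincreasing sequence $(\beta_m)_{m\ge1}$ with $B:=\sum_m\beta_m<\infty$, and constants $\ell_w<\infty$ and $\ell_\theta\le\infty$, such that for all $j\le n$,

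$$\|\bar\varepsilon_{n,j}(z)\|\le\beta_{n-j+1}\,\sigma(z), \tag{2}$$

$$\|\bar\varepsilon_{n,j}(z)-\bar\varepsilon_{n,j}(z')\|\le\beta_{n-j+1}\big(\ell_w\|w-w'\|+\ell_\theta\|\theta-\theta'\|\big). \tag{3}$$

We use the convention $\infty\cdot0=0$, so $\ell_\theta=\infty$ imposes no continuity of the sampling error in the target. The samples need not be stationary or Markov, and $\beta_m$ need not decay geometrically.

### 2.1. Particularization to TD learning along a trajectory

Let $\xi_n=(s_n,r_n,s_{n+1})$ be the transitions of a Markov reward process with kernel $P$, stationary law $\pi$ and any initial state. Let $\mathcal H_n$ be generated by $\theta_0,s_0,\xi_0,\dots,\xi_{n-1}$, and let $\mu$ be the stationary law of a transition. For an approximator $v$, TD learning is (1) with

$$\hat T_\theta(w;\xi)=w+\alpha\,\delta(\theta,w,\xi)\nabla_wv(s;w),\qquad \delta(\theta,w,\xi)=r+\gamma v(s';\theta)-v(s;w).$$

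Suppose each $\varepsilon(\cdot,\xi)$ is bounded by $\sigma$ and is Lipschitz with constants $\ell_w,\ell_\theta$. Since $\bar\varepsilon_{n,j}=\int\varepsilon\,d(\mu_{n|j}-\mu)$, Assumptions 2 and 3 hold with

$$\beta_m=\min\Big\{1,\ \sup_s\|P^{m-1}(s,\cdot)-\pi\|_1\Big\}.$$

The quantity $\sup_s\|P^m(s,\cdot)-\pi\|_1$ is nonincreasing and submultiplicative in $m$. If it is at most $1/2$ at $m=t_{\rm mix}\ge1$, then $B\le2t_{\rm mix}$.

For example, take $v(s;w)=\phi(s)^\top w$ with $\|\phi\|\le1$, bounded rewards and $\alpha\le1$. Put $A=\mathbb E_\mu[\phi(s)\phi(s)^\top]$ and $C=\mathbb E_\mu[\phi(s)\phi(s')^\top]$. If $\lambda_{\min}(A)>\gamma\|C\|$, all three assumptions hold with

$$q=1-\alpha\lambda_{\min}(A),\qquad L=\alpha\gamma\|C\|,\qquad \kappa_w=\ell_w=\alpha,\qquad \kappa_\theta=\ell_\theta=2\alpha\gamma,$$

and $\kappa_0=\alpha\sup_\xi|\delta(\theta^\star,\theta^\star,\xi)|$.

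### 2.2. Main results

We begin with conditionally unbiased samples, which include i.i.d. ones. For $x,y\ge0$, let

$$F(x,y)=\sqrt{(qx+Ly)^2+(\kappa_0+\kappa_wx+\kappa_\theta y)^2},$$

and let $F_0$ be the same function with $\kappa_0=0$. Define $D_0=d_0$ and $D_{n+1}=F(D_n,D_{\bar n})$. Define also $\rho_0=1$ and $\rho_{k+1}=F_0(\rho_k,1)$.

**Theorem 1 (Exact worst case for unbiased samples).** *Suppose Assumptions 1 and 2 hold and $\bar\varepsilon_{n,n}=0$ for all $n$.*

*(i) We have $d_n\le D_n$ for all $n$. For any constants, $K$ and $d_0$, some system in $\mathbb R^2$ with i.i.d. samples and $\theta^\star=0$ attains equality for all $n$.*

*(ii) If $p^2+\kappa^2<1$, then $\rho_K<1$ and*

$$\rho_K^t\,d_0\le D_{tK}\le d_\infty+\rho_K^t\,(d_0-d_\infty)^+,\qquad \lim_{t\to\infty}D_{tK}=d_\infty:=\frac{\kappa_0}{\sqrt\Delta-\kappa}. \tag{4}$$

*(iii) If $p^2+\kappa^2\ge1$ and $\kappa_0>0$, then $D_{tK}\to\infty$.*

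No better bound can therefore be stated in terms of these constants. In particular, increasing $K$ changes neither the worst-case stability region nor the worst-case floor.

*Proof.* The error $\eta_n$ is orthogonal in $L^2$ to $T(z_n)-\theta^\star$. The assumptions and Minkowski's inequality then give $d_{n+1}\le F(d_n,d_{\bar n})$, as in Step 1 of the proof in [1]. Since $F$ is nondecreasing in both arguments, $d_n\le D_n$.

For equality, take i.i.d. uniform signs $\xi_n$, start at $\theta_0=d_0e_1$, and set

$$\hat T_\theta(w;\xi)=(q\|w\|+L\|\theta\|)\,e_1+\xi\,(\kappa_0+\kappa_w\|w\|+\kappa_\theta\|\theta\|)\,e_2. \tag{5}$$

The assumptions hold with $\theta^\star=0$, and $\|w_{n+1}\|=F(\|w_n\|,\|w_{\bar n}\|)$ on every sample path. This proves (i).

In case (ii), $\rho_1=\sqrt{p^2+\kappa^2}<\rho_0$, so $(\rho_k)$ is nonincreasing by monotonicity. We have $F(d_\infty,d_\infty)=d_\infty$. The triangle inequality in $\mathbb R^2$ therefore gives

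$$F(d_\infty+x,d_\infty+y)\le d_\infty+F_0(x,y)\qquad(x,y\ge0).$$

Since $F_0$ is homogeneous, induction on $k\le K$ yields $D_{tK+k}\le d_\infty+\rho_k(D_{tK}-d_\infty)^+$. This gives the upper bound in (4). The lower bound follows from $F\ge F_0$.

It remains to show $\liminf_t D_{tK}\ge d_\infty$, where we put $d_\infty=\infty$ in case (iii). The map $H:D_0\mapsto D_K$ is continuous and nondecreasing. If $0\le x<d_\infty$, then $\kappa_0+\kappa x>\sqrt\Delta\,x$, so $F(x,x)>x$. By monotonicity, $H(x)\ge F(x,x)>x$. Thus $H$ has no fixed point below $d_\infty$, and the nondecreasing sequence $H^t(0)\le D_{tK}$ has limit at least $d_\infty$. ∎

We now turn to dependent samples. Put $\omega=1/K+\Delta$ and

$$\tau=1+2B,\qquad \Lambda=B\ell_w+\min\Big\{\ell_\theta\sum_{m\ge1}\beta_m\min(1,m\omega),\ \ B\omega\Big\}. \tag{6}$$

Let $\kappa^\star$ be the positive root of $\tau x^2+2\Lambda x=\Delta$.

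**Theorem 2 (Bound for dependent samples).** *Suppose Assumptions 1–3 hold and*

$$p^2+\tau\kappa^2+2\Lambda\kappa<1, \tag{7}$$

*or equivalently $\kappa<\kappa^\star$. Then, for all $t\ge0$,*

$$\mathbb E\|\theta_t-\theta^\star\|^2\le\hat d^{\,2}+\frac{1+B/2}{\zeta}\,\varrho^t\,\mathbb E\|\theta_0-\theta^\star\|^2,\qquad \hat d=\frac{\kappa_0}{\kappa^\star-\kappa}, \tag{8}$$

*where*

$$\zeta=\frac{(\kappa^\star-\kappa)(\tau\kappa^\star+\Lambda)}{\Delta}\in(0,1],\qquad \nu=\Delta\,\frac{1-(pq)^K}{1-pq}\in(0,1],\qquad \varrho=1-\frac{\zeta\nu}{1+\nu}.$$

The factor $\tau$ accounts for correlation among the sampling errors. The term $\Lambda$ accounts for feedback: a past error moves the iterates, which changes the current bias. The target's share of $\Lambda$ decreases with $K$, because errors made since the last refresh have not reached the target.

For $B=0$, the condition and floor are the optimal ones of Theorem 1. For the linear TD example, $\Lambda\le B\kappa$, $\kappa\le3\alpha$ and $\Delta\ge1-p$. Hence (7) holds for every $K$ once $\alpha<(\lambda_{\min}(A)-\gamma\|C\|)/(81\,t_{\rm mix})$.

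*Proof.* We first bound trajectories in which the noise is switched off after some time. Telescoping over that time gives a one-step recursion, which we then solve period by period.

Translate so that $\theta^\star=0$. With $V=(1+B/2)d_0^2/\zeta$, define

$$M_t=(\hat d^{\,2}+V\varrho^t)^{1/2}\ \ (t\ge0),\qquad M_{-1}=M_0,\qquad S_t=\kappa_0+\kappa M_t.$$

Both sequences are nonincreasing, and they satisfy $\sqrt\varrho\,M_{t-1}\le M_t$ and $\sqrt\varrho\,S_{t-1}\le S_t$. Let $c_k=\sum_{i=0}^{k-1}(pq)^i$, so that $0\le\Delta c_k\le1$ and $\Delta c_K=\nu$. We will use

$$(qx+Ly)^2\le pq\,x^2+pL\,y^2,\qquad (pq)^k+pL\,c_k=1-\Delta c_k. \tag{9}$$

In Steps 1 and 2 we fix $n=tK+k$, write $M=M_{t-1}$ and $S=S_{t-1}$, and assume

$$d_i\le M_{\lfloor i/K\rfloor}\quad\text{for all }i\le n. \tag{10}$$

Step 3 establishes (10) by induction.

*Step 1: Noiseless continuations.* Let $t'K\le j\le(t'+1)K$. Suppose nonnegative numbers $x_i$ satisfy $x_i\le X$ for $t'K\le i\le j$, and $x_{i+1}\le qx_i+Lx_{\bar i}$ for $i\ge j$. Then

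$$x_i\le X\ \ (i\ge t'K),\qquad x_i\le\varrho^{(t-t'-1)/2}X\ \ (i\ge tK,\ t>t'). \tag{11}$$

The first claim follows by induction from $p<1$. For each $r>t'$, (9) gives $x_{(r+1)K}^2\le(1-\nu)x_{rK}^2\le\varrho\,x_{rK}^2$. Iterating this, and then applying the first claim from time $tK$, gives the second.

For $j\le n$, define

$$w_i^j=w_i\ \ (i\le j),\qquad w_{i+1}^j=T(z_i^j)\ \ (i\ge j),\qquad z_i^j=(w_{\bar i}^j,w_i^j).$$

The whole sequence $w^j$ is $\mathcal H_j$-measurable, and $z_n^n=z_n$. For $j<n$, the sequences $w^{j+1}$ and $w^j$ agree up to time $j$ and differ by $\eta_j$ at time $j+1$. With $t'=\lfloor j/K\rfloor$, (10) gives $\|\eta_j\|_{L^2}\le S_{t'}$.

By Assumption 1 and Minkowski's inequality, (11) applies to $\|w_i^j\|_{L^2}$ from time $j$ with $X=M_{t'}$. It also applies to $\|w_i^{j+1}-w_i^j\|_{L^2}$ from time $j+1$ with $X=S_{t'}$. Hence, for all $i\ge tK$,

$$\|w_i^j\|_{L^2}\le M\ \ (j\le n),\qquad \|w_i^{j+1}-w_i^j\|_{L^2}\le S\ \ (j<n). \tag{12}$$

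In particular, $\|\sigma(z_n^j)\|_{L^2}\le S$ for all $j\le n$.

*Step 2: One-step recursion.* Let $f(z)=\langle T(z),\varepsilon(z,\xi_n)\rangle$. Expanding the square and using (9),

$$d_{n+1}^2\le pq\,d_n^2+pL\,d_{\bar n}^2+S^2+2\,\mathbb Ef(z_n^n). \tag{13}$$

For $j<n$, condition on $\mathcal H_{j+1}$ and write $\bar\varepsilon=\bar\varepsilon_{n,j+1}$. Since $T(z_n^j)=w_{n+1}^j$,

$$\begin{aligned}
\mathbb Ef(z_n^{j+1})-\mathbb Ef(z_n^j)
&=\mathbb E\langle w_{n+1}^{j+1}-w_{n+1}^j,\ \bar\varepsilon(z_n^{j+1})\rangle+\mathbb E\langle w_{n+1}^j,\ \bar\varepsilon(z_n^{j+1})-\bar\varepsilon(z_n^j)\rangle\\
&\le\beta_{n-j}\big[S^2+MS\,(\ell_w+\ell_\theta\mathbf 1_{\{n-j>k\}})\big].
\end{aligned} \tag{14}$$

The inequality uses Cauchy–Schwarz, (2), (3) and (12). The indicator appears because $z_n^{j+1}$ and $z_n^j$ have the same target when $j\ge tK$. Conditioning on $\mathcal H_j$ similarly gives, for $j\le n$,

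$$\mathbb Ef(z_n^j)\le\beta_{n-j+1}\,S\,\|w_{n+1}^j\|_{L^2}. \tag{15}$$

Put $B_i=\sum_{m>i}\beta_m$ and $y_i=\|w_i^0\|_{L^2}$. There are two cases, according to the minimum in (6).

*Case A: the first entry is strictly smaller.* Sum (14) over $0\le j<n$ and use (15) with $j=0$. Since $2Sy_{n+1}\le2S^2+y_{n+1}^2/2$,

$$2\,\mathbb Ef(z_n^n)\le2BS^2+2MS(B\ell_w+B_k\ell_\theta)+\tfrac12\beta_{n+1}y_{n+1}^2.$$

Here we set $\Lambda_0=B\ell_w+\ell_\theta\sum_{m>1/\omega}\beta_m$ and $\psi_i=\ell_\theta\sum_{i<m\le1/\omega}\beta_m$.

*Case B: otherwise.* Sum (14) over $tK\le j<n$ and use (15) with $j=tK$. Then

$$2\,\mathbb Ef(z_n^n)\le2BS^2+2MS(B\ell_w+\beta_{k+1}).$$

Here we set $\Lambda_0=B\ell_w$ and $\psi_i=\beta_{i+1}$.

In both cases the coefficient of $2MS$ is at most $\Lambda_0+\psi_k$, the sequence $(\psi_i)$ is nonincreasing, and

$$\Lambda=\Lambda_0+R/K+R\Delta,\qquad R:=\sum_{i\ge0}\psi_i. \tag{16}$$

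To absorb the term in $y_{n+1}$, let $u_i=d_i^2+\frac12B_iy_i^2$. By (9) and $B_n\le B_{\bar n}$,

$$(\beta_{n+1}+B_{n+1})\,y_{n+1}^2=B_ny_{n+1}^2\le pq\,B_ny_n^2+pL\,B_{\bar n}y_{\bar n}^2.$$

Combining this with (13) gives, in both cases,

$$u_{n+1}\le pq\,u_n+pL\,u_{\bar n}+\tau S^2+2MS(\Lambda_0+\psi_k). \tag{17}$$

*Step 3: Solving the recursion.* Keep $M=M_{t-1}$ and $S=S_{t-1}$, and put

$$\Gamma_t=\tau S^2+2\Lambda MS,\qquad h_t=2RMS.$$

Since $S=(\kappa^\star-\kappa)\hat d+\kappa M$,

$$S^2\le\kappa^\star\big[(\kappa^\star-\kappa)\hat d^{\,2}+\kappa M^2\big],\qquad 2MS\le(\kappa^\star-\kappa)\hat d^{\,2}+(\kappa^\star+\kappa)M^2.$$

The definitions of $\kappa^\star$ and $\zeta$ now give

$$\Gamma_t\le\Delta\big[\zeta\hat d^{\,2}+(1-\zeta)M_{t-1}^2\big]\le\Delta\big[\hat d^{\,2}+(1-\zeta)V\varrho^{t-1}\big]. \tag{18}$$

We prove by induction on the time index that

$$u_{tK}\le M_t^2-h_t,\qquad u_{tK+k}\le M_t^2\quad(0<k<K). \tag{19}$$

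Since $d_i^2\le u_i$, this implies both (10) and (8).

At time zero, (16) and the first inequality in (18) give $h_0\le\Gamma_0/\Delta\le M_0^2-\zeta V$. As $u_0=\zeta V$, (19) holds.

Now let $1\le k\le K$ and suppose (19) holds at all times before $tK+k$. Then (17) holds at those times. Unrolling it from $tK$ with (9),

$$u_{tK+k}\le(1-\Delta c_k)(M_t^2-h_t)+c_k(\tau S^2+2\Lambda_0MS)+2MS\sum_{i=0}^{k-1}(pq)^{k-1-i}\psi_i.$$

For $k<K$, the last sum is at most $R$. For $k=K$, it is at most $c_KR/K$ by Chebyshev's sum inequality, because the weights are nondecreasing in $i$ and $\psi_i$ is nonincreasing. By (16), the last two terms therefore total at most $c_k(\Gamma_t-\Delta h_t)+h_t\mathbf 1_{\{k<K\}}$. Hence

$$\begin{aligned}
u_{tK+k}&\le(1-\Delta c_k)M_t^2+c_k\Gamma_t-h_t\mathbf 1_{\{k=K\}}\\
&\le\hat d^{\,2}+V\varrho^t\Big(1-\frac{\zeta\,\Delta c_k}{1+\nu}\Big)-h_t\mathbf 1_{\{k=K\}}.
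\end{aligned}$$

The second line uses (18) and $1-\frac{1-\zeta}{\varrho}=\frac{\zeta}{(1+\nu)\varrho}\ge\frac{\zeta}{1+\nu}$.

For $k<K$, the right side is at most $M_t^2$. For $k=K$, it equals $M_{t+1}^2-h_t$, which is at most $M_{t+1}^2-h_{t+1}$ because $(h_t)$ is nonincreasing. This completes the induction. ∎

### 2.3. Discussion

The closest result is [1, Thm. 1], which builds on the noisy contraction bound of Larsson and Michelusi [16]. It requires $\tilde q+\tilde L<1$, where $\tilde q=\sqrt{q^2+\kappa_w^2}$ and $\tilde L=\sqrt{L^2+\kappa_\theta^2}$. The triangle inequality gives $F_0(x,y)\le\tilde qx+\tilde Ly$. Hence $\rho_K$ is at most the rate in [1], and $\sqrt{p^2+\kappa^2}\le\tilde q+\tilde L$, strictly unless $q\kappa_\theta=L\kappa_w$. Also, $d_\infty$ is at most the floor in [1], since that bound applies to (5).

The gap persists at small step sizes. Consider tabular TD with $N$ states and uniform $\pi$. Any valid constants satisfy $q\ge1-\alpha/N$ and $L\ge\alpha\gamma/N$. Testing the envelope on large constant vectors $\theta$ gives $\kappa_\theta\ge\alpha\gamma\sqrt{N-1}/N$, so $\tilde L\ge\alpha\gamma/\sqrt N$. The condition in [1] thus fails for every $\alpha$ once $\gamma\ge N^{-1/2}$. Our conditions hold for every $\gamma<1$ when $\alpha$ is small.

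For $K=1$, Markovian bounds are usually proved for updates that differ from the identity by a small step; see the survey [8]. Mixing-time arguments [4]–[6] lose a factor $\log(1/\alpha)$, which the Poisson equation removes [7]. The small-step limit law is known and is governed by the long-run noise covariance [9]. Theorem 2 adds arbitrary $K$, operators far from the identity, and a nonasymptotic threshold and floor with optimal leading constants. That literature also covers settings we do not, including general norms, decreasing steps and chains that are not uniformly ergodic. Almost-sure convergence with discontinuous updates is studied in [17] under an averaged continuity condition.

For $K>1$, Markovian samples are treated in [12]–[14] for Q-learning. Case B above restarts the analysis at the last refresh, as is done in [12], [13]. Stabilization by a long period is shown in [11], [15] through its effect on the mean dynamics. The effect in (6) is different: the mean dynamics contract for every $K$, and freezing acts on the noise. It gives a quantitative form to the motivation in [3] that a frozen target reduces correlations.

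Telescoping over noiseless continuations is a classical device, known in numerical analysis as Lady Windermere's fan [18]. A continuous version, Alekseev's formula, is applied to stochastic approximation in [19]. We apply it to the cross term in (13). Consecutive continuations differ by a single sampling error, so the size of the deterministic step never enters (14).

## 3. Worst-case examples

We test Theorem 2 on systems driven by a two-state chain. Let $(\xi_n)$ be the stationary symmetric Markov chain on $\{\pm1\}$ with $\mathbb E[\xi_{n+1}\mid\xi_n]=\lambda\xi_n$, where $0<\lambda<1$. Let $\theta_0$ be deterministic.

Any error of the form $\varepsilon(z,\xi)=\xi\,g(z)$ with $\|g\|\le\sigma$ satisfies Assumption 2 and (2) with $\beta_m=\lambda^m$. It satisfies (3) with the Lipschitz constants of $g$. For this chain,

$$B=\frac\lambda{1-\lambda},\qquad\tau=\frac{1+\lambda}{1-\lambda},\qquad \bar B:=\sum_{m\ge1}\lambda^m\min\Big(1,\frac mK\Big)=\frac{\lambda(1-\lambda^K)}{K(1-\lambda)^2}.$$

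Throughout, $q=1-a\alpha\ge0$ and $L=b\alpha$, with $a>b\ge0$ fixed. We use the scalar system

$$\hat T_\theta(w;\xi)=qw+L\theta+\xi(\kappa_0+\kappa_ww+\kappa_\theta\theta), \tag{20}$$

and, for $0<c<1$ and $\kappa_0>0$, the planar system

$$\hat T_\theta(w;\xi)=\big(qw^{(1)}+L\theta^{(1)}\big)e_1+\kappa_0\,\xi\Big(c\operatorname{sgn}(x^{(2)})\,e_1+\sqrt{1-c^2}\,e_2\Big). \tag{21}$$

In (21), superscripts denote coordinates and $x$ stands for either $\theta$ or $w$. Both systems have $\theta^\star=0$.

**Theorem 3 (Sharpness for Markovian samples).**

*(a) Threshold. In (20), fix $K$ and let $\kappa_0=0$ and $\theta_0\ne0$. Let $\kappa_w=\ell_w$ and $\kappa_\theta=\ell_\theta$ be fixed multiples of $\sqrt\alpha$. As $\alpha\to0$,*

$$\lim_{t\to\infty}(\mathbb E\theta_t^2)^{1/t}=1+K\big(p^2+\tau\kappa^2+2\Lambda\kappa-1\big)+O(\alpha^{3/2}).$$

*(b) Floor. In (20), fix $K$ and let $\kappa_0>0$ and $\kappa=\ell_w=\ell_\theta=0$. Then $\lim_t\mathbb E\theta_t^2/\hat d^{\,2}\to1$ as $\alpha\to0$.*

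*(c) Discontinuity in the target. System (21) with $x=\theta$ satisfies Assumptions 1–3 with $\kappa=\ell_w=0$ and $\ell_\theta=\infty$, and*

$$\liminf_{t\to\infty}d_{tK}\ge\frac{c\,\kappa_0\,q^{K-1}(1-\lambda^K)B}{K(1-p)}.$$

*(d) Discontinuity in the working variable. System (21) with $x=w$ satisfies all the assumptions except (3), with $\kappa=0$. For every $K$, $\liminf_td_{tK}\ge c\lambda\kappa_0/(1-p)$.*

*Proof.* (a) We use the second-moment transfer matrix, as in the jump-system analysis of TD learning in [20]. We have $\theta_1=G\theta_0$, where $G=G_K$, $G_0=1$ and

$$G_{k+1}=qG_k+L+\xi_k(\kappa_wG_k+\kappa_\theta).$$

Let $Z=\sum_{k=0}^{K-1}\xi_k$ and $W=\sum_{0\le i<k<K}\xi_i\xi_k$. Then $Z^2=K+2W$ and $\mathbb EW=K(B-\bar B)$. Substituting $G_k=1+\kappa\sum_{i<k}\xi_i+O(\alpha)$ into the recursion gives

$$G=1+\kappa Z+\kappa\kappa_wW-K(1-p)+O(\alpha^{3/2}),$$

$$G^2=1+2\kappa Z+K\kappa^2+2\kappa(\kappa+\kappa_w)W-K\Delta+O(\alpha^{3/2}).$$

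Extend the chain to negative times, and define $(Q\varphi)(x)=\mathbb E[G^2\varphi(\xi_{K-1})\mid\xi_{-1}=x]$. The Markov property gives $\mathbb E\theta_t^2=\theta_0^2\,\mathbb E[(Q^t1)(\xi_{-1})]$. For small $\alpha$, $Q$ is a $2\times2$ matrix with positive entries, so the limit we seek is its largest eigenvalue.

In the orthonormal basis $\{1,x\}$, the entries of $Q$ are

$$\begin{aligned}
Q_{11}&=\mathbb EG^2=1+K\big[\kappa^2+2\kappa(\kappa+\kappa_w)(B-\bar B)-\Delta\big]+O(\alpha^{3/2}),\\
Q_{12}&=\mathbb E[G^2\xi_{K-1}]=2\kappa\,\tfrac{1-\lambda^K}{1-\lambda}+O(\alpha),\\
Q_{21}&=\mathbb E[G^2\xi_{-1}]=2\kappa\lambda\,\tfrac{1-\lambda^K}{1-\lambda}+O(\alpha),\\
Q_{22}&=\lambda^K+O(\sqrt\alpha).
\end{aligned}$$

Up to $O(\alpha^{3/2})$, the largest eigenvalue is therefore

$$Q_{11}+\frac{Q_{12}Q_{21}}{1-\lambda^K}=Q_{11}+4K\kappa^2\bar B=1+K\big[\tau\kappa^2+2\kappa(B\kappa_w+\bar B\kappa_\theta)-\Delta\big].$$

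For small $\alpha$, the first entry attains the minimum in (6). Thus $\Lambda=B\kappa_w+\bar B\kappa_\theta+O(\alpha^{3/2})$, which proves (a).

(b) Here $\hat d^{\,2}=\tau\kappa_0^2/\Delta$ and $\theta_{t+1}=\chi\theta_t+\kappa_0Y_t$, where

$$\chi=1-(1-p)\sum_{k=0}^{K-1}q^k,\qquad Y_t=\sum_{k=0}^{K-1}q^{K-1-k}\xi_{tK+k}.$$

Since $(Y_t)$ is stationary,

$$\lim_t\mathbb E\theta_t^2=\frac{\kappa_0^2}{1-\chi^2}\sum_{j\in\mathbb Z}\chi^{|j|}\,\mathbb E[Y_0Y_j].$$

As $\alpha\to0$, we have $1-\chi^2\sim K\Delta$. By dominated convergence, the sum tends to $K\sum_{m\in\mathbb Z}\lambda^{|m|}=K\tau$.

(c), (d) In (21), $\operatorname{sgn}(w_n^{(2)})=\xi_{n-1}$ for $n\ge1$. Let $m_n=\mathbb Ew_n^{(1)}$, so that $d_n\ge m_n$. For $x=\theta$ and $t\ge1$,

$$m_{n+1}=qm_n+Lm_{\bar n}+c\kappa_0\lambda^{k+1},\qquad\text{so}\qquad \lim_tm_{tK}=\frac{c\kappa_0}{1-\chi}\sum_{k=0}^{K-1}q^{K-1-k}\lambda^{k+1}.$$

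Using $1-\chi\le K(1-p)$ gives (c). For $x=w$, the factor $\lambda^{k+1}$ becomes $\lambda$, and the limit is $c\lambda\kappa_0/(1-p)$. ∎

Part (a) shows that a longer period can restore stability. Take $\lambda=0.9$ and $\kappa_w=\ell_w=0$. To first order, (7) reads $\kappa^2<\Delta/37$ for $K=1$, and approximately $\kappa^2<\Delta/20.8$ for $K=100$. If $\kappa^2\sim\Delta/25$ and $\alpha$ is small, then (20) diverges in mean square for $K=1$, while *every* system with the same constants is stable for $K=100$.

The remaining parts determine the floor in the usual scaling, where $\kappa_0>0$, $\kappa_w$, $\kappa_\theta$ and the finite constants among $\ell_w,\ell_\theta$ are proportional to $\alpha$. Note that $1/\kappa^\star\le\sqrt{\tau/\Delta}+2\Lambda/\Delta$. For small $\alpha$ there are three regimes.

- **Lipschitz in both copies.** Here $\Lambda=O(\alpha)$, so $\hat d\sim\kappa_0\sqrt{\tau/\Delta}=\Theta(\sqrt\alpha)$. By (b), the constant is optimal for each fixed $K$.
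- **Lipschitz in $w$ only.** Here $\Lambda=O(\alpha+1/K)$, so (7) holds for all $K$ above a constant independent of $\alpha$, and $\hat d=O(\sqrt\alpha+1/K)$. This order is matched by (c) for $K\le\alpha^{-1/2}$ and by (5) for larger $K$. A period of order at least $\alpha^{-1/2}$ is thus necessary and sufficient to guarantee a floor of order $\sqrt\alpha$.
- **No continuity in $w$.** By (d), the floor can stay bounded away from zero for every $K$. The envelope of [1] alone therefore cannot give a vanishing floor for Markovian samples.

## 4. Conclusion

We determined the exact worst-case error of contractive iterations with a frozen target under independent sampling, and proved a finite-time bound for samples with fading memory. In the worst case, the target period has no effect on the stability threshold or the floor for independent samples, but it can improve both for correlated ones.

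The dependent-sample threshold and floor are shown to be optimal only asymptotically, and the rate $\varrho$ is not optimized for large $K$. As in [1], all results require $q+L<1$, which not every approximator satisfies.
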